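\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Qualitative Analysis Does Not Determine\\ the Values of Concurrent Tail Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Qualitative Analysis Does Not Determine Values}
\institute{}
\maketitle

\begin{abstract}
Bounded value iteration supplements local numerical updates with qualitative analysis. In finite turn-based stochastic games, qualitative analysis is known to suffice for computing values under any \emph{tail} (prefix-independent Borel) objective. We prove that this fails in finite concurrent games. We give explicit tail objectives $W_\theta$, $0<\theta<1$, whose sure, almost-sure and limit-sure winning sets, for both players and in every finite arena, do not depend on $\theta$. Yet one four-state arena has value $1-\theta$. In particular, some tail objective has a decidable qualitative problem and an uncomputable value. The separation persists when queries may override the objective by an $\omega$-regular condition, and, for a variant of $W_\theta$, with a single concurrent state. In contrast, if queries may override the objective by one fixed majority condition, then $k$ almost-sure queries locate the value in an interval of length $2^{-k}$, for every tail objective.
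\keywords{Concurrent stochastic game \and Tail objective \and Qualitative analysis \and Bounded value iteration.}
\end{abstract}

\section{Introduction}

\noindent\textbf{Concurrent Tail Games.} Two players, Max (she) and Min (he), move a token over a finite set of coloured states. In each round they choose actions simultaneously, and the two actions fix the distribution of the next state. Max wins if the sequence of colours belongs to her objective $W$. A \emph{tail objective} is a Borel objective that ignores finite prefixes. Parity conditions, mean-payoff thresholds and their Boolean combinations are examples.

The \emph{qualitative} problem asks where a player wins surely, with probability one, or with probability arbitrarily close to one. The \emph{quantitative} problem asks for the value, that is, the winning probability under best play.

\mypar{Previous Works: Values from Winning Sets.} A standard way to solve the second problem is through the first. Qualitative analysis deals with the objective, and what remains is a numerical computation that does not involve the objective. Gimbert and Horn~\cite{GH10} showed that this works for every tail objective in turn-based games: values can be computed with qualitative analysis as a subroutine.

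In concurrent games, several results point the same way. Chatterjee, de Alfaro and Henzinger~\cite{CAH06} analyse parity games through limit-sure winning within classes of states of equal value. For all tail objectives, Chatterjee~\cite{Cha07} shows that a positive value somewhere forces value one somewhere. Bordais, Bouyer and Le Roux~\cite{BBL23} characterize subgame-optimal strategies by a local condition and an almost-sure condition. To our knowledge, it has been open whether the theorem of Gimbert and Horn extends to concurrent games.

\mypar{Bounded Value Iteration.} The question matters for bounded value iteration (BVI), which refines a lower and an upper bound on the value. Bellman updates alone can leave a gap, and BVI closes it by structural analysis. Such algorithms exist for turn-based reachability~\cite{KKKW18}, for several turn-based reward objectives~\cite{KMW23}, and for concurrent reachability and safety~\cite{GKW25}. Phalakarn and Hasuo~\cite{PH26} recently proposed a BVI for turn-based parity games that consults the objective only by asking for winning sets of subgames. They name richer objectives and systematic generalizations as future work. One may therefore hope for a single BVI, parameterized by a qualitative solver, for all finite stochastic games with tail objectives.

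\mypar{This Work: No Such Algorithm Exists.} For $0<\theta<1$, let $W_\theta$ be the following condition on a sequence of zeros and ones:
\begin{quote}
along some sequence of ever longer prefixes, the frequency of colour changes tends to $0$ and the frequency of ones is asymptotically at least $\theta$.
\end{quote}
We show that no qualitative query, in any finite arena, reveals anything about $\theta$, while one small concurrent game measures $\theta$ exactly.

\mypar{Contributions.} All arenas in this paper are finite.
\begin{itemize}
\item The objectives $W_\theta$ have the same sure, almost-sure and limit-sure winning sets, for both players, in every arena. This holds even if arenas may take silent steps. The sets are computable for rational arenas. A fixed four-state arena has value $1-\theta$ (Theorem~\ref{thm:main}).
\item So a procedure that is sound for all $W_\theta$, and sees the objective only through winning sets, never improves on the bounds $0$ and $1$ in that arena. For a suitable single objective, the qualitative problem is decidable and the quantitative problem has no algorithm (Corollary~\ref{cor:no}).
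\item It does not help to let queries override the objective, in the sense of Definition~\ref{def:override}, by an $\omega$-regular condition (Theorem~\ref{thm:regular}). For a variant of $W_\theta$, one concurrent state is enough for the separation (Theorem~\ref{thm:one}).
\item Overriding by a fixed majority condition does help. For every tail objective, each almost-sure query then halves the gap between the bounds (Theorem~\ref{thm:majority}).
\end{itemize}
The main technical step is an inequality between the values of $W_\theta$ and $W_{\theta'}$ whose constant does not depend on the transition probabilities (Proposition~\ref{prop:compare}).

\mypar{Organization.} Section~\ref{sec:prelim} sets up games and tools, and Section~\ref{sec:related} states the two problems and recalls what is known. Section~\ref{sec:main} proves the separation. Section~\ref{sec:side} treats stronger queries and compares our results with~\cite{PH26}. We conclude in Section~\ref{sec:concl}.

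\section{Preliminaries}\label{sec:prelim}

We write $\mathrm{Dist}(S)$ for the distributions on a finite set $S$, $\|\cdot\|$ for the maximum norm, and $\val$ for the value of a matrix game whose row player maximizes.

\subsection{Concurrent Tail Games}

\begin{definition}[arena $\G$]
An \emph{arena} over a finite alphabet $\Gamma$ consists of a finite set $S$ of states, finite nonempty action sets $A(s)$ for Max and $B(s)$ for Min, transitions $\delta(s,a,b)\in\mathrm{Dist}(S)$, and a colouring $\col:S\to\Gamma$.
\end{definition}

Probabilities may be any reals; an arena is \emph{rational} if they are rational. It has \emph{size at most $n$} if $S$ and all action sets have at most $n$ elements. A state is \emph{concurrent} if both players have several actions there. An arena without such states is \emph{turn-based}.

A strategy maps each history of states and actions to a distribution on the player's current actions. Strategies $\sigma$ of Max and $\tau$ of Min and an initial state $s$ induce a probability $\PP^{\sigma,\tau}_s$ on plays. A \emph{tail objective} is a Borel set $W\subseteq\Gamma^\omega$ with $xw\in W\iff w\in W$ for all $x\in\Gamma$. We identify $W$ with the set of plays whose colours lie in $W$. By Martin's theorem~\cite{Mar98}, the \emph{value}
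\[
\V(s):=\sup_\sigma\inf_\tau\PP^{\sigma,\tau}_s(W)=\inf_\tau\sup_\sigma\PP^{\sigma,\tau}_s(W)
\]
exists. So general statements about Max and $W$ also apply to Min and the complement of $W$.

\begin{definition}[winning sets]
Max wins from $s$ \emph{surely} if she has a strategy all of whose possible plays are in $W$. She wins \emph{almost surely} if some $\sigma$ has $\PP^{\sigma,\tau}_s(W)=1$ for all $\tau$, and \emph{limit-surely} if $\V(s)=1$. With the three analogous notions for Min, this defines six \emph{winning sets}. Two objectives are \emph{qualitatively equivalent} if they have the same six winning sets in every arena.
\end{definition}

\subsection{Guarantees of a Strategy}

The arguments in this subsection are standard; compare~\cite{Cha07,GH10,BBL23}. Fix a tail objective $W$ and a strategy $\sigma$. Its \emph{guarantee} $y_n$ after $n$ rounds is the infimum, over Min's strategies, of the probability that the continuation of $\sigma$ wins from the current state.

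\begin{lemma}\label{lem:guarantee}
Against every $\tau$, the process $(y_n)$ is a submartingale, $y_n$ is at most the value of the current state, and $y_\infty:=\lim y_n$ satisfies $y_\infty\le\mathbf 1_W$ almost surely.
\end{lemma}
\begin{proof}
Min may choose any action and then reply almost optimally, which gives the submartingale inequality. The second claim holds by definition. Finally, $y_n$ is at most the conditional probability of $W$ given the history, and this tends to $\mathbf 1_W$ by L\'evy's zero-one law. \qed
\end{proof}

\begin{lemma}\label{lem:quit}
For every state $s$ and $\eta>0$ there are a strategy $\sigma$ and a stopping time $T$ such that, against every $\tau$, we have $\PP^{\sigma,\tau}_s(T=\infty)\ge\V(s)-\eta$, and almost every play with $T=\infty$ is in $W$.
\end{lemma}
\begin{proof}
Take $\sigma$ with $y_0\ge\V(s)-\eta/2$, and let $T$ be the first $n$ with $y_n\le\eta/2$. Optional stopping gives $y_0\le\PP(T=\infty)+\eta/2$. If $T=\infty$, then $y_\infty>0$. \qed
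\end{proof}

\begin{lemma}\label{lem:modes}
The six winning sets of a tail objective in $\G$ can be read off from its limit-sure sets in finitely many arenas. These arenas depend only on $\G$, and they are rational and computable if $\G$ is rational.
\end{lemma}
\begin{proof}
We treat Max. Call $X\subseteq S$ \emph{closed} if at each state of $X$ she has an action that keeps the play in $X$ against all actions of Min. Let $\G|X$ be the arena on $X$ in which she has only these actions. We claim that her almost-sure set is the union of the closed $X$ such that all states of $\G|X$ have value $1$. An almost-surely winning strategy never risks leaving the almost-sure set, so that set is such an $X$. Conversely, given such an $X$, Max applies Lemma~\ref{lem:quit} in $\G|X$ with $\eta=1/2$ and starts afresh whenever $T$ occurs. Almost surely she restarts finitely often and then wins.

Max wins surely exactly when she wins the perfect-information game in which she picks an action $a$ and Min then picks a state that can follow $a$. This game is determined~\cite{Mar75}. Consider the deterministic arena on $S$ in which an action of Min is a function assigning such a state to each $a$. A winning strategy of either player in the perfect-information game wins surely in this arena. So Max's limit-sure set there is her sure set in $\G$. \qed
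\end{proof}

\subsection{Semialgebraic Functions}\label{sec:sa}

We use the following facts~\cite{BCR98,vdD98}.
\begin{description}
\item[(S1)] A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. Sentences with rational coefficients are decidable.
\item[(S2)] From a semialgebraic family of nonempty sets one can choose an element of each set by a semialgebraic function.
\item[(S3)] A semialgebraic function of $\eps>0$ has a convergent Puiseux expansion near $0$. So as $\eps\to0$ it either converges or is asymptotic to $a\eps^{-q}$ with $a\ne0$ and $q>0$. For a semialgebraic family of such functions, there is an $N\ge1$ such that all these exponents $q$ lie in $[1/N,N]$.
\end{description}
The last claim holds because each function of the family satisfies a nonzero polynomial equation of bounded degree, and $q$ is given by a slope of its Newton polygon.

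\section{Related Work}\label{sec:related}

\subsection{Solving Qualitative Games}

\begin{problem}[qualitative problem for $W$]
Given a rational arena, output the six winning sets.
\end{problem}

In concurrent games, the three modes of winning were separated and solved for reachability in~\cite{AHK07}, and for parity in~\cite{AH00}. Qualitative analysis of concurrent mean-payoff games is studied in~\cite{CI15}.

\subsection{Solving Quantitative Games}

\begin{problem}[quantitative problem for $W$]
Given a rational arena, a state $s$ and a rational $\eps>0$, output a rational number within $\eps$ of $\V(s)$.
\end{problem}

For concurrent games with parity objectives or expected mean payoff, a polynomial-time approximation algorithm has recently been given~\cite{ACI26}. It uses the structure of these objectives. Our subject is algorithms that, like the one in~\cite{GH10}, do not.

\begin{definition}[qualitative procedure]
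A \emph{qualitative procedure} receives an arena and a state, and outputs a sequence of intervals $[\ell_i,u_i]$. It is deterministic and has unlimited computing power. Its only access to the objective is to ask for the winning sets in arenas of its choice. It is \emph{sound} for a class of objectives if, for every objective in the class, every interval contains the value.
\end{definition}

Such a procedure may query subgames, add winning and losing sinks, turn mixed actions into new actions, and take products with finite automata.

\section{Our Separation}\label{sec:main}

\subsection{Intuition}\label{sec:intuition}

The \emph{duel} has states $\hi$ and $\top$ of colour $1$, and states $\lo$ and $\bot$ of colour $0$. The states $\top$ and $\bot$ are absorbing. The other transitions are as follows, with Max choosing the row.
\[
\begin{array}{c|cc}
\text{at }\hi&\text{wait}&\text{go}\\\hline
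\text{wait}&\hi&\lo\\
\text{go}&\lo&\top
\end{array}
\qquad\qquad
\begin{array}{c|cc}
\text{at }\lo&\text{wait}&\text{go}\\\hline
\text{wait}&\lo&\hi\\
\text{go}&\hi&\bot
\end{array}
\]
This transition structure goes back to Bewley and Kohlberg~\cite{BK78}; see also~\cite{Vig13}. Each half is a hide-or-run game~\cite{Eve57,AHK07}.

Max wants to leave $\lo$. If she goes with a small probability $a$ in each round, she may have to stay for $1/a$ rounds, and she risks $\bot$ with probability $a$. Min faces the same trade-off at $\hi$. If the times spent at $\hi$ and $\lo$ are in the ratio $\theta:(1-\theta)$, then the risks of $\top$ and $\bot$ are in the inverse ratio. This suggests the value $1-\theta$.

Changing $\theta$ thus multiplies a ratio of risks by a constant. Qualitative analysis should only see whether such a ratio can be driven to $0$ or $\infty$. We need colour changes to be rare, since otherwise a biased coin would measure $\theta$. The task is to prove that \emph{no} arena measures $\theta$ qualitatively. We do so by characterizing values through certificates, and then converting certificates for $\theta$ into certificates for any $\theta'>\theta$.

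\subsection{Objectives and Certificates}

We use the alphabet $\{0,1,\#\}$, where $\#$ marks a silent step. For $w\in\{0,1\}^\omega$, let $\mathrm{one}(n)$ count the $i<n$ with $w_i=1$, and let $\mathrm{ch}(n)$ count the $i<n$ with $w_i\ne w_{i+1}$.

\begin{definition}[objective $W_\theta$]
Let $0<\theta<1$. A word is in $W_\theta$ if deleting every $\#$ leaves an infinite word for which there are $n_1<n_2<\cdots$ with
\[
\lim_k \mathrm{ch}(n_k)/n_k=0\qquad\text{and}\qquad\liminf_k \mathrm{one}(n_k)/n_k\ge\theta .
\]
We write $\V_\theta$ for its value.
\end{definition}

Call a state \emph{visible} if its colour is not $\#$, and let $S^\circ$ be the set of visible states. By adding at most three states, we may assume that the arena has absorbing states $\top$ and $\bot$ of colours $1$ and $0$, and that the initial state is visible. From now on $s_0s_1\cdots$ denotes the sequence of \emph{visible} states of a play. The passage from one to the next is an \emph{excursion}. We count an excursion that never ends as a move to $\bot$, which does not change the winner.

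For $s,t\in S^\circ$, let $\chi(s,t)$ be $1$ if their colours differ and $0$ otherwise. For $0<\eps\le1$ put
\[
\rho_\eps(s,t):=\col(s)-\theta+\eps-\chi(s,t)/\eps,
\qquad
\Sigma^\eps_n:=\sum_{i<n}\rho_\eps(s_i,s_{i+1}).
\]
Note that $\rho_\eps\le2$, and that $\rho_{\eps'}\ge\rho_\eps+\eps'-\eps$ when $\eps'\ge\eps$.

\begin{lemma}\label{lem:sums}
If a play is in $W_\theta$, then $\limsup_n\Sigma^\eps_n/n\ge\eps$ for all $\eps$. If for every $k\ge1$ there is an $n\ge k$ with $\Sigma^{1/k}_n>0$, then the play is in $W_\theta$.
\end{lemma}
\begin{proof}
We have $\Sigma^\eps_n=\mathrm{one}(n)-(\theta-\eps)n-\mathrm{ch}(n)/\eps$. This gives the first claim. If $\Sigma^{1/k}_n>0$, then $\mathrm{one}(n)/n>\theta-1/k$ and $\mathrm{ch}(n)/n<2/k$. \qed
\end{proof}

In particular, $W_\theta$ is a $G_\delta$ set, and so it is a tail objective.

\begin{definition}[excursion operator $\Psi$]
For $s\in S^\circ$ and $g:S^\circ\to\mathbb R$, let $\Psi_s(g)$ be the value of the game that consists of one excursion from $s$ and pays $g(t)$ if the excursion leads to $t$.
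\end{definition}

Without silent states, $\Psi$ is the Bellman operator. In general, an excursion is a finite mean-payoff game: silent states have reward $g(\bot)$, and the end point $t$ is absorbing with reward $g(t)$. By~\cite{MN81}, its value exists and is the limit of its discounted values. These are the unique solutions of Shapley's equations. Hence $\Psi_s(g)$ is first-order definable, effectively, from $g$ and $\delta$. Clearly $\Psi_s$ is monotone, and
\begin{equation}\label{eq:affine}
\Psi_s(ag+c)=a\Psi_s(g)+c\qquad(a>0,\ c\in\mathbb R).
\end{equation}
It is therefore nonexpansive.

\begin{definition}[certified function]
A function $f:S^\circ\to[0,1]$ is \emph{$\theta$-certified} if for every $\eps\in(0,1]$ there are $\lambda\in(0,\eps]$ and $g:S^\circ\to\mathbb R$ with $\|g-f\|\le\eps$ and
\begin{equation}\label{eq:cert}
\Psi_s\bigl(g+\lambda\rho_\eps(s,\cdot)\bigr)\ge g(s)\qquad\text{for all $s$ with $f(s)>0$.}
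\end{equation}
We call $(g,\lambda)$ an \emph{$\eps$-witness}.
\end{definition}

Inequality~\eqref{eq:cert} fails at $\bot$ when $\eps<\theta$, so a certified function has $f(\bot)=0$. We now show that $\V_\theta$ is the greatest certified function.

\begin{proposition}\label{prop:sound}
If $f$ is $\theta$-certified, then $f\le\V_\theta$ on $S^\circ$.
\end{proposition}
\begin{proof}
Let $f(s_0)>0$ and $\eta>0$. Max plays in phases $k=1,2,\ldots$, starting at $T_0=0$. Phase $k$ ends at the first index $T_k=n>T_{k-1}$ with $\Sigma^{1/k}_n>0$ or $f(s_n)=0$. In the latter case she gives up.

At the start of phase $k$ put $K:=|\Sigma^{1/k}_{T_{k-1}}|+2$. Throughout the phase, including its end, $\Sigma^{1/k}_n-\Sigma^{1/k}_{T_{k-1}}\le K$. Max takes an $\eps$-witness $(g,\lambda)$ for $\eps:=\min(1/(4k),\,\eta2^{-k}/K)$. She plays each excursion within $\lambda/(4k)$ of optimally for the payoff in~\eqref{eq:cert}.

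Since $\rho_{1/k}\ge\rho_\eps+3/(4k)$, the process $g(s_n)+\lambda\Sigma^{1/k}_n$ has expected increments of at least $\lambda/(2k)$ during the phase. It is bounded above, so the phase has finite expected length. By optional stopping, given the history at the start of the phase,
\[
\EE[f(s_{T_k})]\ge f(s_{T_{k-1}})-2\eps-\lambda K\ge f(s_{T_{k-1}})-3\eta2^{-k}.
\]
We sum over $k$, using $f\le1$ and the fact that $f=0$ when Max gives up. With probability at least $f(s_0)-3\eta$, all phases end and she never gives up. As $T_k\ge k$, she then wins by Lemma~\ref{lem:sums}. \qed
\end{proof}

The converse uses the strategy of Mertens and Neyman~\cite{MN81} and the Puiseux expansion of discounted values due to Bewley and Kohlberg~\cite{BK76}. We give the argument in full because our rounds are excursions.

\begin{proposition}\label{prop:complete}
The restriction of $\V_\theta$ to $S^\circ$ is $\theta$-certified.
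\end{proposition}
\begin{proof}
Write $\V$ for this restriction and $Z$ for its zero set, so that $\bot\in Z$. Fix $\eps\in(0,1]$ and put $\rho:=\rho_{\eps/2}$. Choose $\gamma\in(0,\eps]$ such that $\gamma\|\rho\|$ is at most $\eps$ and at most every positive value of $\V$. For $s\notin Z$ define the reward
\[
R(s,t):=\V(s)+\gamma\rho(s,t)\in[0,1+\eps].
\]
For $0<\lambda<1$, the contraction principle gives a unique $v_\lambda:S^\circ\to[0,1+\eps]$ with $v_\lambda=0$ on $Z$ and
\begin{equation}\label{eq:disc}
v_\lambda(s)=\Psi_s\bigl(\lambda R(s,\cdot)+(1-\lambda)v_\lambda\bigr)\qquad(s\notin Z).
\end{equation}
By (S1) and (S3), $v_\lambda$ has a limit $v$ as $\lambda\to0$, and $\|dv_\lambda/d\lambda\|\le\lambda^{\beta-1}$ for some $\beta\in(0,1)$ and all small $\lambda$. We first show that $v\ge\V$.

\smallskip\noindent\emph{A strategy of Min.} Fix $s_0\notin Z$, $\eta\in(0,1)$, an exponent $1<\kappa<1/(1-\beta)$, and a large $z_0$. Until $Z$ is entered, put $R_i:=R(s_i,s_{i+1})$ and
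\[
\lambda_i:=z_i^{-\kappa},\qquad \xi_i:=v(s_{i+1})-R_i+5\eta,\qquad z_{i+1}:=\max(z_0,z_i+\xi_i).
\]
Min plays the excursion from $s_i$ within $\eta\lambda_i$ of optimally for~\eqref{eq:disc} with $\lambda=\lambda_i$. Let $\varphi(z):=z^{1-\kappa}/(\kappa-1)$. The $\xi_i$ are bounded, and $z\mapsto v_{z^{-\kappa}}$ has derivative $O(z^{-\kappa\beta-1})=o(z^{-\kappa})$. So for large $z_0$ we have $\varphi(z_0)\le\eta$ and
\[
\|v_{\lambda_i}-v\|\le\eta,\qquad
\|v_{\lambda_{i+1}}-v_{\lambda_i}\|\le\eta\lambda_i,\qquad
\varphi(z_{i+1})-\varphi(z_i)\le\lambda_i(\eta-\xi_i).
\]
Given the history up to $s_i$, Min's play ensures
\[
\EE[v_{\lambda_i}(s_{i+1})]-v_{\lambda_i}(s_i)\le\lambda_i\,\EE[v_{\lambda_i}(s_{i+1})-R_i+\eta]\le\lambda_i\,\EE[\xi_i-3\eta].
\]
Adding these estimates, $Y_i:=v_{\lambda_i}(s_i)+\varphi(z_i)$ has expected increment at most $-\eta\lambda_i$. Stopped on entering $Z$, it is a nonnegative supermartingale. Its limit $Y$ satisfies $\EE[Y]\le v(s_0)+2\eta$.

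On almost every play that avoids $Z$, we get $\sum_i\lambda_i<\infty$, and so $z_i\to\infty$. Then $v(s_i)\to Y$. Also $z_{i+1}=z_i+\xi_i$ eventually, so $\sum_{i<n}\xi_i\to\infty$. Hence on these plays
\begin{equation}\label{eq:avg}
\limsup_n\frac1n\sum_{i<n}R_i\le Y+5\eta.
\end{equation}

\smallskip\noindent\emph{Comparison with Max's guarantee.} Let Max use a strategy with $y_0\ge\V(s_0)-\eta$. Let $y$ be the limit of her guarantee, stopped at the first actual visit to $Z$. We claim that $y\le Y+5\eta$ almost surely. This is clear if $y=0$. If $y>0$, then by Lemma~\ref{lem:guarantee} the play never visits $Z$ and is almost surely in $W_\theta$. In particular, all its excursions end. Moreover, $\liminf_i\V(s_i)\ge y$. By Lemma~\ref{lem:sums} the left side of~\eqref{eq:avg} is at least $y$, which proves the claim. Taking expectations gives $\V(s_0)-\eta\le v(s_0)+7\eta$. Thus $v\ge\V$.

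\smallskip\noindent\emph{The witnesses.} Choose $\lambda\le1/2$ such that $g:=v_\lambda\ge\V-\gamma\eps/2$. Put $\lambda':=\gamma\lambda/(1-\lambda)\le\eps$. For $s\notin Z$, equations~\eqref{eq:affine} and~\eqref{eq:disc} give
\[
g(s)=\Psi_s\Bigl(g+\tfrac{\lambda}{1-\lambda}\bigl(\V(s)-g(s)+\gamma\rho(s,\cdot)\bigr)\Bigr)
\le\Psi_s\bigl(g+\lambda'\rho_\eps(s,\cdot)\bigr).
\]
Along some sequence $\eps\to0$, these functions $g$ converge to an $f$ with $\V\le f\le1$ and $f=0$ on $Z$. Since $\rho_\eps$ increases with $\eps$, this $f$ is $\theta$-certified. Proposition~\ref{prop:sound} gives $f=\V$. \qed
\end{proof}

\subsection{Example}

\begin{proposition}\label{prop:duel}
In the duel, $\V_\theta(\hi)=\V_\theta(\lo)=1-\theta$.
\end{proposition}
\begin{proof}
For $x>0$ and $y\ge0$ we have
\[
\val\begin{pmatrix}0&x\\x&-y\end{pmatrix}=\frac{x^2}{2x+y}=-\val\begin{pmatrix}0&-x\\-x&y\end{pmatrix}.
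\]

\noindent\emph{Lower bound.} Let $f(\top)=1$, $f(\bot)=0$ and $f(\hi)=f(\lo)=1-\theta$. Fix $\eps$. For small $h>0$, let $g$ be $f$ with $h$ added at $\hi$, and let $\lambda:=h^2/(\theta(1-\theta))$. Inequality~\eqref{eq:cert} is clear at $\top$. A colour change costs $\lambda/\eps=O(h^2)$. So as $h\to0$, the left side of~\eqref{eq:cert} minus the right side equals
\begin{align*}
\lambda(1-\theta+\eps)-(1+o(1))\,h^2/\theta&=\lambda(\eps+o(1))&&\text{at }\hi,\\
\lambda(-\theta+\eps)+(1+o(1))\,h^2/(1-\theta)&=\lambda(\eps+o(1))&&\text{at }\lo.
\end{align*}
Thus $f$ is $\theta$-certified, and Proposition~\ref{prop:sound} applies.

\smallskip\noindent\emph{Upper bound.} Take $\eps$-witnesses $(g,\lambda)$ for $\V_\theta$, with $\eps\to0$. By the lower bound, \eqref{eq:cert} holds at $\hi$ and $\lo$. It remains true if we drop the cost of colour changes. Put
\[
h:=g(\hi)-g(\lo),\qquad a:=g(\lo)-g(\bot),\qquad b:=\max(g(\top)-g(\hi),0).
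\]
For small $\eps$ we have $a>0$ and $\eps<\theta$. The inequality at $\lo$ forces $h>0$, as Min can wait, and it then gives $h^2\ge\lambda(\theta-\eps)(2h+a)$. When $h>0$, the inequality at $\hi$ gives $h^2\le\lambda(1-\theta+\eps)(2h+b)$, so $h\to0$. Hence $\hi$ and $\lo$ have a common value $c$, and $a\to c$ and $b\to1-c$. Comparing the two bounds on $h^2/\lambda$ yields $\theta c\le(1-\theta)(1-c)$, that is, $c\le1-\theta$. \qed
\end{proof}

\subsection{Invariance of the Winning Sets}

\begin{proposition}\label{prop:compare}
For all $n$ and $0<\theta<\theta'<1$ there is a constant $C$ such that, in every arena of size at most $n$,
\[
\V_{\theta'}\le\V_\theta\le C\,\V_{\theta'}
\qquad\text{and}\qquad
1-\V_{\theta'}\le C\,(1-\V_\theta).
\]
\end{proposition}
\begin{proof}
The first inequality holds because $W_{\theta'}\subseteq W_\theta$. Let $f$ be the restriction of $\V_\theta$ to $S^\circ$, which is $\theta$-certified by Proposition~\ref{prop:complete}. By Proposition~\ref{prop:sound}, it suffices to find a $\theta'$-certified $f'$ with $f'\ge f/C$ and $1-f'\le C(1-f)$. All asymptotics below are for $\eps\to0$ in a fixed arena.

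\smallskip\noindent\emph{Step 1: a curve of witnesses.} By (S1) and (S2), we can choose $\eps$-witnesses $(g_\eps,\lambda_\eps)$ semialgebraically in $\eps$ and the parameters $\delta,f,\theta$. Put $h_\eps:=g_\eps/\lambda_\eps$ and
\[
\Delta_\eps(s,t):=h_\eps(t)-h_\eps(s)-\chi(s,t)/\eps .
\]
By~\eqref{eq:affine}, condition~\eqref{eq:cert} reads
\begin{equation}\label{eq:drift}
\Psi_s(\Delta_\eps(s,\cdot))\ge\theta-\col(s)-\eps\qquad\text{whenever }f(s)>0.
\end{equation}
By (S3), each difference $h_\eps(t)-h_\eps(s)$ converges or is asymptotic to some $a\eps^{-q}$ with $q\in[1/N,N]$. The number $N$ depends only on $n$, since up to renaming there are finitely many choices of states, actions and colours.

Say that two visible states are on the same \emph{level} if their difference converges. Order the levels as $L_1,\ldots,L_m$ and pick $r_k\in L_k$, so that each gap $d_k(\eps):=h_\eps(r_{k+1})-h_\eps(r_k)$ tends to $+\infty$. For $s\in L_k$ let $e(s):=\lim(h_\eps(s)-h_\eps(r_k))$. Since $\lambda_\eps\to0$ and $\lambda_\eps h_\eps\to f$, the function $f$ is constant on each level, and
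\begin{equation}\label{eq:gaps}
\lambda_\eps d_k(\eps)\to f(r_{k+1})-f(r_k)\ge0.
\end{equation}

For each pair $(s,t)$ we split $\Delta_\eps=U_\eps-D_\eps+I_\eps$ as follows. Terms that are not mentioned are zero.
\begin{itemize}
\item If $t$ is on a higher level than $s$, then $U_\eps:=h_\eps(t)-h_\eps(s)$ and $D_\eps:=\chi(s,t)/\eps$.
\item If $t$ has the same level and the same colour as $s$, then $I_\eps:=\Delta_\eps$.
\item Otherwise, $D_\eps:=-\Delta_\eps$.
\end{itemize}
Then $I_\eps$ has a limit $I$. Each of $U_\eps$ and $D_\eps$ is either zero or asymptotic to some $a\eps^{-q}$ with $a>0$ and $q\in[1/N,N]$. So for each fixed $M\ge1$ and all small $\eps$,
\begin{equation}\label{eq:growth}
U_{\eps/M}\le2M^NU_\eps\qquad\text{and}\qquad D_{\eps/M}\ge\tfrac12M^{1/N}D_\eps .
\end{equation}

\smallskip\noindent\emph{Step 2: stretching the gaps.} We stretch each gap much more than all gaps below it. Put
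\[
\alpha:=(1-\theta')/2,\qquad C_0:=1,\qquad M_k:=(4C_{k-1}/\alpha)^N,\qquad C_k:=4M_k^N/\theta .
\]
These numbers depend only on $n,\theta,\theta'$, and $C_k\ge4C_{k-1}$. For $s\in L_k$, let $\omega(s):=\alpha$ if $\col(s)=1$, and $\omega(s):=C_k/2$ if $\col(s)=0$. Define
\[
h'_\eps(s):=\sum_{i<k}C_id_i(\eps)+\omega(s)e(s),
\qquad
\Delta'_\eps(s,t):=h'_\eps(t)-h'_\eps(s)-\chi(s,t)/\eps .
\]
We claim that for $s\in L_k$, all $t$ and all small $\eps$,
\begin{equation}\label{eq:new}
\Delta'_\eps\ge\tfrac12C_kU_\eps-2C_{k-1}D_\eps+\omega(s)I .
\end{equation}
If $t$ is on a higher level, every gap between $s$ and $t$ is multiplied by at least $C_k$. Then $\Delta'_\eps\ge C_kU_\eps-D_\eps-O(1)$, and $U_\eps\to\infty$. If $t$ has the level and colour of $s$, both sides equal $\omega(s)(e(t)-e(s))$. Otherwise, every gap between $t$ and $s$ is multiplied by at most $C_{k-1}$. Then $\Delta'_\eps\ge-C_{k-1}D_\eps-O(1)$, and $D_\eps\to\infty$. This proves~\eqref{eq:new}.

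\smallskip\noindent\emph{Step 3: the new inequalities.} Let $s\in L_k$ with $f(s)>0$. We show that for all small $\eps$,
\begin{equation}\label{eq:goal}
\Psi_s(\Delta'_\eps(s,\cdot))\ge\theta'-\col(s).
\end{equation}
Suppose $\col(s)=0$. Since $C_k/2\ge2C_{k-1}$, inequality~\eqref{eq:new} gives $\Delta'_\eps\ge\frac12C_k\Delta_\eps-o(1)$. By monotonicity, \eqref{eq:affine} and~\eqref{eq:drift}, the left side of~\eqref{eq:goal} is at least $\frac12C_k\theta-o(1)\ge2-o(1)$.

Suppose $\col(s)=1$. Here we use the old witness at the \emph{smaller parameter} $\eps/M_k$. By~\eqref{eq:growth} and the choice of the constants,
\[
\tfrac12C_kU_\eps\ge\alpha U_{\eps/M_k}\qquad\text{and}\qquad2C_{k-1}D_\eps\le\alpha D_{\eps/M_k}.
\]
So~\eqref{eq:new} gives $\Delta'_\eps\ge\alpha\Delta_{\eps/M_k}-o(1)$. By~\eqref{eq:drift}, the left side of~\eqref{eq:goal} is at least $-\alpha-o(1)$. This eventually exceeds $\theta'-1=-2\alpha$.

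\smallskip\noindent\emph{Step 4: normalizing.} Put
\[
F_k:=f(r_1)+\sum_{i<k}C_i\bigl(f(r_{i+1})-f(r_i)\bigr),\qquad H:=F_m+1-f(r_m),
\]
and let $f'(s):=F_k/H$ for $s\in L_k$. Take $C:=C_{n+3}$, which allows for the added states. Then
\[
1\le H\le C,\qquad f(r_k)\le F_k\le Cf(r_k),\qquad0\le H-F_k\le C(1-f(r_k)).
\]
Hence $f'$ takes values in $[0,1]$, has the same zeros as $f$, and satisfies $f'\ge f/C$ and $1-f'\le C(1-f)$.

Finally, let $g'_\eps:=(f(r_1)+\lambda_\eps h'_\eps)/H$ and $\lambda'_\eps:=\lambda_\eps/H$. By~\eqref{eq:gaps}, $g'_\eps\to f'$. By~\eqref{eq:goal}, the pair $(g'_\eps,\lambda'_\eps)$ satisfies~\eqref{eq:cert} for $\theta'$ when $\eps$ is small. Given $\eps_0$, it is therefore an $\eps_0$-witness for $f'$ once $\eps\le\eps_0$ is small enough. So $f'$ is $\theta'$-certified. \qed
\end{proof}

\begin{theorem}\label{thm:main}
The tail objectives $W_\theta$, $0<\theta<1$, are all qualitatively equivalent, and their common qualitative problem is decidable. The duel has value $1-\theta$ at $\hi$ and at $\lo$.
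\end{theorem}
\begin{proof}
By Proposition~\ref{prop:compare}, in every arena the sets $\{\V_\theta=1\}$ and $\{\V_\theta=0\}$ do not depend on $\theta$. By Propositions~\ref{prop:sound} and~\ref{prop:complete}, $\V_{1/2}$ is the greatest $\frac12$-certified function. This is an effective first-order definition, so by (S1) the two sets are computable for rational arenas. Lemma~\ref{lem:modes} extends both conclusions to all six winning sets. The last claim is Proposition~\ref{prop:duel}. \qed
\end{proof}

\begin{corollary}\label{cor:no}
\begin{enumerate}
\item Let a qualitative procedure be sound for $\{W_\theta:0<\theta<1\}$. At the state $\hi$ of the duel, with any of these objectives, every interval that it outputs contains $[0,1]$.
\item There is a tail objective, accepted by a deterministic Turing machine with a B\"uchi condition, whose qualitative problem is decidable and whose quantitative problem has no algorithm, even on the duel.
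\end{enumerate}
\end{corollary}
\begin{proof}
The run of the procedure does not depend on $\theta$, so each interval contains every number $1-\theta$.

For the second claim, take an uncomputable $\theta\in(0,1)$ that is the limit of a computable increasing sequence of rationals $\theta_k$. An example is $\sum_j4^{-j}$, summed over the indices $j\ge1$ of halting machines. In stage $k$, the machine reads further input until $\Sigma^{1/k}_n$, computed with $\theta_k$, is positive for some new $n$. It then passes through an accepting state. By the estimates in Lemma~\ref{lem:sums}, it accepts exactly $W_\theta$. An algorithm for the quantitative problem would compute $1-\theta$. \qed
\end{proof}

\section{Stronger Queries}\label{sec:side}

A reduction may also change the objective. For instance, it may declare that visiting some gadget infinitely often loses, or wins. We formalize such changes as follows.

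\begin{definition}[override $W\triangleleft R$]\label{def:override}
Let $W\subseteq\Gamma^\omega$ and $R\subseteq\Lambda^\omega$ be tail objectives over disjoint alphabets. The tail objective $W\triangleleft R$ over $\Gamma\cup\Lambda$ is defined by two cases. If a word has infinitely many letters from $\Lambda$, then their subsequence must be in $R$. Otherwise, the word without these letters must be in $W$.
\end{definition}

Taking $R=\emptyset$ gives the conjunction of $W$ with a co-B\"uchi condition. Taking $R=\Lambda^\omega$ gives its disjunction with a B\"uchi condition.

\subsection{Regular Conditions Do Not Help}

We replace priorities by small stopping probabilities, an idea familiar from parity games~\cite{AHM03}. For $X\subseteq S$, let $\mathrm{Fin}(X)$ be the set of plays that visit $X$ finitely often, and let $\mathrm{Inf}(X)$ be its complement.

\begin{lemma}\label{lem:limit}
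Let $\Omega\subseteq S^\omega$ be a tail objective, and let $\bot\notin X$ be an absorbing state that is losing for $\Omega$. Obtain $\G_\mu$ from $\G$ by redirecting each transition into $X$ to $\bot$ with probability $\mu$. As $\mu\to0$, the value of $\Omega$ in $\G_\mu$ tends to the value of $\Omega\cap\mathrm{Fin}(X)$ in $\G$. Dually, redirecting to a winning absorbing state $\top\notin X$ yields the value of $\Omega\cup\mathrm{Inf}(X)$.
\end{lemma}
\begin{proof}
The value $v_\mu$ in $\G_\mu$ equals the value in $\G$ of the payoff $\mathbf 1_\Omega(1-\mu)^J$, where $J\le\infty$ counts the visits to $X$ after time $0$. As $\mu\downarrow0$, it increases to a limit $v$ that is at most the value of $\Omega\cap\mathrm{Fin}(X)$.

For the converse, let $T$ be the time of the first such visit and $t$ the state visited. Given $\eta>0$, take $\mu\le\eta$ with $\|v-v_\mu\|\le\eta$, and an $\eta$-optimal strategy $\tau$ of Min from $s$ for this payoff. Max may follow any strategy until $T$ and then play $\eta$-optimally. So against $\tau$, every strategy of Max satisfies
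\[
\PP(\Omega,\ T=\infty)+\EE[v(t)\mathbf 1_{T<\infty}]\le v(s)+4\eta .
\]
Let Min start such a strategy at time $0$, and a new one with parameter $\eta2^{-k}$ at the $k$-th visit to $X$. By induction, $\PP(\Omega,\ J<k)\le v(s)+8\eta$ for all $k$. Now let $k\to\infty$ and $\eta\to0$. Exchanging the players gives the dual claim. \qed
\end{proof}

\begin{theorem}\label{thm:regular}
For every $\omega$-regular tail objective $R$, the objectives $W_\theta\triangleleft R$, $0<\theta<1$, are all qualitatively equivalent.
\end{theorem}
\begin{proof}
Take the product of a given arena with a deterministic parity automaton for $R$ that reads only the letters from $\Lambda$. Add $\top$ and $\bot$. For $0\le i\le d$, let $X_i$ be the set of states at which the automaton reads a letter with priority $i$; the least priority seen infinitely often must be even. Recolour all these states by $\#$. Put $\Omega_{d+1}:=W_\theta$, and let $\Omega_i$ be $\Omega_{i+1}\cup\mathrm{Inf}(X_i)$ for even $i$ and $\Omega_{i+1}\cap\mathrm{Fin}(X_i)$ for odd $i$. Then $\Omega_0$ expresses $W_\theta\triangleleft R$.

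Applying Lemma~\ref{lem:limit} $d+1$ times writes the value of $\Omega_0$ as an iterated limit of values $\V_\theta$. The arenas in this limit do not depend on $\theta$, and they differ only in their transition probabilities. So Proposition~\ref{prop:compare} holds in all of them with one constant, and its inequalities pass to the limit. Thus the limit-sure sets do not depend on $\theta$, and Lemma~\ref{lem:modes} applies. \qed
\end{proof}

\subsection{One Concurrent State Is Enough}

The objective can keep track of the current half of the duel. Define a tail objective $W'_\theta$ over $\{0,1\}^2\cup\{\#\}$ as follows. Deleting every $\#$ must leave an infinite word $(d_0,e_0)(d_1,e_1)\cdots$ such that $e_0e_1\cdots\in W_\theta$, and $d_{i+1}=e_i$ for all but finitely many $i$. We call a violation of this equality a \emph{mismatch}.

\begin{theorem}\label{thm:one}
The objectives $W'_\theta$, $0<\theta<1$, are all qualitatively equivalent. There is an arena in which only one state offers a choice to either player, and the value of $W'_\theta$ at that state is $1-\theta$.
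\end{theorem}
\begin{proof}
In any arena, store the most recent $e$ in the state. Colour mismatches by a new letter, and replace the other colours $(d,e)$ by $e$. This turns $W'_\theta$ into $W_\theta\triangleleft\emptyset$. The first claim follows from Theorem~\ref{thm:regular} and Lemma~\ref{lem:modes}.

The arena has a silent state $s^*$, four states with the colours $(d,e)$ that lead back to $s^*$, and absorbing states with colours $(0,0)$ and $(1,1)$. At $s^*$, Max picks a bit $d$ and decides whether to wait or go. Min picks one of $\text{wait},\text{go}_0,\text{go}_1$, and he counts as going if he picks $\text{go}_d$. If nobody goes, the play moves to the non-absorbing state $(d,d)$. If exactly one player goes, it moves to $(d,1-d)$. If both go, it moves to the absorbing state $(d,d)$.

Store the most recent $e$ again. Apply Lemma~\ref{lem:limit}, where $X$ is the set of mismatches and $\Omega$ requires $e_0e_1\cdots\in W_\theta$. In $\G_\mu$, colour the visible states by $e$, and identify those with the same colour and the same outgoing transitions. Four visible states $\hi,\lo,\top,\bot$ remain. The excursions from $\hi$ and $\lo$ are the matrix games of the duel with two additions:
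\begin{itemize}
\item Min has a further column, which equals ``wait'' against the original rows.
\item Max has two further rows. Against the original columns, they lead to $\bot$ with probability $\mu$, and otherwise to $\hi$ or $\lo$.
\end{itemize}
The lower bound in Proposition~\ref{prop:duel} is unaffected. For the upper bound, let $c>0$ be the larger of the values of $\hi$ and $\lo$. Against the original columns, the new rows pay at most $(1-\mu)c+o(1)$ in~\eqref{eq:cert}. So at a state of value $c$, inequality~\eqref{eq:cert} holds for the original $2\times2$ game when $\eps$ is small. If that state is $\lo$, we get $h>0$ as before. If it is $\hi$, we get $h\le o(1)$. In either case both states have value $c$. Both original inequalities therefore hold, and $c\le1-\theta$.

So $\hi$ and $\lo$ have value $1-\theta$ for every $\mu\in(0,1)$. Their only successor is a copy of $s^*$, and Lemma~\ref{lem:limit} gives the second claim. \qed
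\end{proof}

\subsection{A Majority Condition Always Helps}

Let $\mathrm{Maj}\subseteq\{\oplus,\ominus\}^\omega$ require that $\oplus$ has lower density greater than $1/2$. We turn a probability into a frequency by restarting the game, a familiar device in reductions to mean-payoff games (see, e.g.,~\cite{AM09}). Plays of a tail game have no end at which to restart, so we let the players concede.

Given $\G$, a state $s$ and $c\in[0,1]$, define $\G^c$ as follows. Add two states with colours $\oplus$ and $\ominus$, both leading to $s$. At every old state, give each player a new action \emph{quit}. If Max quits, the play moves to $\oplus$ with probability $(1-c)/2$. If only Min quits, it moves to $\oplus$ with probability $1-c/2$. In both cases it moves to $\ominus$ with the remaining probability.

\begin{theorem}\label{thm:majority}
Let $W$ be a tail objective, with value $\V$ in $\G$. If $\V(s)>c$, then Max wins $W\triangleleft\mathrm{Maj}$ almost surely from $s$ in $\G^c$. If $\V(s)<c$, then Min wins this game almost surely. Hence $k$ almost-sure queries for $W\triangleleft\mathrm{Maj}$ yield an interval of length $2^{-k}$ that contains $\V(s)$.
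\end{theorem}
\begin{proof}
The new states cut a play into episodes. Score an episode $+1$ if it ends in $\oplus$ and $-1$ if it ends in $\ominus$. The expected score is $-c$ when Max quits, and $1-c$ when only Min quits.

Let $0<\eta<\V(s)-c$. In each episode Max follows Lemma~\ref{lem:quit} and quits at time $T$. An endless episode is then almost surely in $W$. Give score $+1$ to episodes that never end or never begin. Given the past, she quits an episode with probability at most $1-\V(s)+\eta$. So its expected score is at least $\V(s)-\eta-c>0$. By the strong law for bounded martingale differences, the average score almost surely has a positive lower limit. Hence $\mathrm{Maj}$ holds almost surely when there are infinitely many episodes.

Let $0<\eta<c-\V(s)$. Min uses the dual of Lemma~\ref{lem:quit}, so an endless episode is almost surely outside $W$. He quits each episode with probability at most $\V(s)+\eta$. Giving score $-1$ to episodes that never end or never begin, the expected score is at most $\V(s)+\eta-c<0$. So he wins almost surely.

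Thus a positive answer to Max's almost-sure query proves $\V(s)\ge c$, and a negative answer proves $\V(s)\le c$. Bisection on $c$ gives the last claim. \qed
\end{proof}

\subsection{Comparison with \cite{PH26}}

Algorithm~2 of~\cite{PH26} uses the priorities only to obtain the winning sets of subgames. It thus has the form of a qualitative procedure. By Corollary~\ref{cor:no}, no algorithm of this form is sound and convergent for all concurrent tail games. This does not affect the setting of~\cite{PH26} itself, which is turn-based and so falls under~\cite{GH10}.

Our proofs use no result of~\cite{PH26}. We note that its Algorithm~2, as stated in the version of July 2026, need not terminate. The following example uses the terminology of that paper.

\begin{example}
Take absorbing states $\top$ and $\bot$ of priorities $0$ and $1$, an Odd state $t$ of priority $0$, and an Even state $s$ of priority $0$. At $t$, action $\alpha$ loops, $\beta$ leads to $s$, and $\gamma$ leads to $\top$ or $\bot$ with probabilities $0.9$ and $0.1$. At $s$, action $\alpha$ leads to $t$, and $\beta$ leads to each of $\top,\bot,s$ with probability $1/3$. Both $s$ and $t$ have value $0.9$.

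The first iteration only settles $\top$ and $\bot$. Let $x_i:=(1-3^{1-i})/2$. By induction, the Bellman step of iteration $i\ge2$ gives $\ell_i(s)=x_i$, $\ell_i(t)=x_{i-1}$, $u_i(t)=0.9$ and $u_i(s)\ge0.9$. So the restricted subgame keeps only $\alpha$ at both states. Apart from the sinks, its only bottom end component is $\{t\}$, and $\ell_i(t)$ is raised to the exit value $x_i$. The bounds at $t$ converge to $0.5$ and $0.9$. From $t$, the algorithm therefore runs forever when $\eps\le0.2$.
\end{example}

The convergence proof in~\cite{PH26} assumes that the restricted actions eventually agree with those at the limit. Here $\beta$ is optimal at $t$ in the limit, but in no iteration $i\ge2$. The computed bounds remain sound.

\section{Conclusions and Future Work}\label{sec:concl}

In finite turn-based games, the values of a tail objective can be computed from its winning sets. We have shown that in finite concurrent games the winning sets, taken over all arenas, need not even determine the values. One concurrent state is enough for this, and overriding by $\omega$-regular conditions does not restore the missing information. Overriding by a majority condition does, for every tail objective. A BVI for all concurrent tail games must therefore learn more about the objective than its winning sets.

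Two questions remain open. One is to characterize the tail objectives for which winning sets do suffice. The other is whether Theorem~\ref{thm:regular} extends from overrides to arbitrary Boolean combinations with $\omega$-regular conditions.

\end{document}
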